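# The Worst-Case Oracle Exponent of Quartic-Kernel Plug-and-Play Is n − 1 for Nonradial Phase Retrieval in Dimension n ≥ 5

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PnP-iBPDCA method of Chow, Huang, Wu, Zeng and Aviles-Rivero treats phase retrieval by alternating a mirror step for the quartic kernel with a Gaussian gradient step denoiser. A descent analysis would give an $\varepsilon$-approximate fixed point after $O(\varepsilon^{-2})$ denoiser calls. We determine the true worst-case exponent. Fix a dimension $n\ge5$, any step size, and any phase retrieval loss that has nonnegative data and is not radial. Consider smooth gradient step denoisers whose residual has a fixed Lipschitz bound below one, but close enough to one, and for which the noninertial iteration preserves a cube. As $\varepsilon\to0$, the best possible method, randomized or not, uses $\varepsilon^{-(n-1)+o(1)}$ calls. This is the exponent of the general Brouwer problem. The $o(1)$ cannot be removed, because $o(\varepsilon^{-(n-1)})$ calls suffice. In particular, no inertial rule restores the descent rate uniformly over this class.

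## 1 Introduction

We study the difference-of-convex phase retrieval loss on $\mathbb R^n$,
$$f=f_1-f_2,\qquad f_1(x)=\tfrac14\big\||\mathcal Kx|^2\big\|^2+\tfrac14\|\mathbf d\|^2,\qquad f_2(x)=\tfrac12\big\langle \mathbf d,|\mathcal Kx|^2\big\rangle,\tag{1}$$
where $\mathcal K$ is a complex matrix and $\mathbf d\ge0$. Let $h=\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$. Let $\mathcal D=I-\nabla g$ be a gradient step denoiser whose residual $\nabla g$ is $L$-Lipschitz with $L<1$. The PnP-iBPDCA iteration of Chow et al. (2024) is
$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\mathcal D\circ\nabla h^*\big(\nabla h(y^k)-\lambda\nabla f_1(y^k)+\lambda\nabla f_2(x^k)\big).\tag{2}$$
For any inertial parameters $\beta_k\in[0,1)$, its fixed points solve
$$x=\mathcal D(T(x)),\qquad T:=\nabla h^*\circ\nabla(h-\lambda f).\tag{3}$$

**The question.** The appeal of (2) is that a denoiser trained for Euclidean geometry is reused with a different kernel. Chow et al. analyze it as a descent method, for which the smallest of $N$ steps has length $O(N^{-1/2})$. They suggest further acceleration as future work. We ask how fast any method can solve (3) when it knows the data term and sees the denoiser through calls.

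**The difficulty.** Lower bounds for general fixed point problems do not answer this. The inverse of $\mathcal D$ is a gradient $\nabla R$, so (3) asks for a zero of $\nabla R-T$. An adversary chooses only the scalar function $R$, and the curl of the field is dictated by the data. The classical hard instances keep the field of size $O(\varepsilon)$ throughout a cube. For a fixed nonzero curl, Stokes' theorem rules this out.

**Contributions.** Assume that $n\ge5$, that $f$ is not a function of $\|x\|$ alone, and that $L$ is close enough to one. The denoisers are smooth, and $\mathcal D\circ T$ maps $[-1,1]^n$ into itself. All asymptotics are for a fixed instance as $\varepsilon\to0$.

- For every such loss and every $\lambda>0$, solving (3) to residual $\varepsilon$ takes at least $\varepsilon^{-(n-1)+o(1)}$ calls in the worst case. If $\nabla^2f_2\succ0$, this holds even for proximal maps of convex functions.
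- A deterministic method uses $o(\varepsilon^{-(n-1)})$ calls. Thus (3) is strictly easier than the Brouwer problem, but only by a subpolynomial factor.
- For every inertial rule, the uniform bound on the smallest pair of consecutive steps of (2) is no better than $N^{-1/(n-1)-o(1)}$. This covers coded diffraction with $m$ unimodular masks whenever $n>4m$.

**Organization.** Section 2 discusses earlier work. Section 3 builds hard vector fields with a prescribed curl, and its proofs are in Appendix A. Section 4 turns these fields into denoisers and proves both bounds. Section 5 concludes.

## 2 Related Work

### 2.1 Bregman Plug-and-Play

The quartic kernel comes from Bolte et al. (2018), and its use in DC algorithms from Takahashi et al. (2022). Hurault et al. (2022) showed that a gradient step denoiser with $L<1$ is a Euclidean proximal map, building on Gribonval and Nikolova (2020). For other kernels, Hurault et al. (2023) obtained descent with a denoiser adapted to the kernel.

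Chow et al. (2024, Section 4.1) keep the Gaussian denoiser and posit a function whose gradient is $\nabla^2h(y)\mathcal D(y)$. Symmetry of second derivatives shows that such a function exists only if $\nabla^2h$ commutes with the Jacobian of $\mathcal D$. Our results describe the worst case when this is not assumed. They do not concern iBPDCA with a true Bregman proximal map, or its Euclidean application to Rician noise.

### 2.2 Query Complexity of Fixed Points

Hirsch et al. (1989) obtained lower bounds for Brouwer fixed points by hiding a long path in a vector field. The tight order in fixed dimension is due to Chen and Deng (2008) for deterministic methods and to Chen and Teng (2007) for randomized ones. Among structured fields, Bernasconi et al. (2026) proved an exponential lower bound for min-max stationarity. Their field also comes from one scalar function, but its curl varies with that function. We know of no earlier determination of the exponent when the curl is prescribed.

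| Problem | Curl | Number of calls |
|---|---|---|
| PnP whose data step is a convex gradient | zero | $O(\varepsilon^{-2})$ |
| Min-max stationarity | depends on the oracle | at least $2^{n^{\Omega(1)}}$ at inverse polynomial accuracy |
| Lipschitz self-map of a cube | arbitrary | $\Theta(\varepsilon^{-(n-1)})$ |
| Equation (3), under Theorem 6 | fixed by the data | $\varepsilon^{-(n-1)+o(1)}$ and $o(\varepsilon^{-(n-1)})$ |

*Table 1: Oracle complexity of related problems.*

### 2.3 Origins of the Construction

Functions whose gradient agrees with a rotation field on a large Cantor set were built by Balogh (2003), and the static part of Lemma 2 is of this kind. The new step is to move such a set while retaining the property. The recursive twisting that achieves this is modeled on Litz wire and on concatenated dynamical decoupling (Khodjasteh and Lidar, 2005). Producing circulation by small fast loops is a standard device in Legendrian approximation (Eliashberg and Mishachev, 2002). Our bookkeeping with signed critical points is in the spirit of Parusiński (1990).

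## 3 Hard Vector Fields with a Prescribed Curl

### 3.1 Notation and Preliminaries

Let $n\ge5$. In this section we write
$$x=(t,y),\qquad y=(a,v,\zeta)\in\mathbb R\times\mathbb R^{n-4}\times\mathbb C,\qquad Jx=(0,0,0,i\zeta),$$
and think of $t$ as time. On $\mathbb C$ we use $\langle\zeta,\zeta'\rangle=\operatorname{Re}(\bar\zeta\zeta')$. The unit vectors for the coordinates $a$ and $v_1$ are $e_a$ and $e_v$. Fix a smooth nondecreasing $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $\theta(s)=e^{-1/s}$ for small $s>0$.

Fix a number of levels $K$, and let the integer $M$ tend to infinity. We write $M^{O(1)}$ for a bound $M^C$, valid for large $M$, in which **$C$ may depend on $n$ but not on $K$**. Constants depending on $K$ are absorbed into one factor of $M$. Put
$$s_l=(N_KM)^{-l},\qquad \ell=\frac{s_K}{100Kn},$$
where the integer $N_K\ge60$ is chosen in Appendix A.1.

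A smooth path $c$ is *tame* if $\|c^{(p)}\|\le M^{O(1)}\ell^{1-p}$ for $p=1,2,3$. A smooth function is *tame* if it and its first two derivatives are bounded by $M^{O(1)}$, and its third derivative by $M^{O(1)}/\ell$.

A *line instance* on the grid $\{0,\dots,M-1\}^p$ is a directed subgraph made of one nontrivial path and possibly some cycles, all vertex-disjoint. The start $\mathbf j_0$ of the path is given. A query at a vertex returns its predecessor and successor, if any. The task is to find the end $\mathbf j_*$ of the path.

**Theorem 1 (Chen and Teng, 2007, Theorems 2.6 and 3.1).** *For each $p\ge2$ there is $c_p>0$ such that, for large $M$, every randomized algorithm that finds $\mathbf j_*$ makes at least $c_pM^{p-1}$ queries in expectation on some line instance.*

### 3.2 Twisted Transport of a Cantor Set

Let $\mathcal J=\{p+iq:p,q\in\{0,\dots,M-1\}\}$. For $j\in\mathcal J^K$, let $\zeta_j=\sum_ls_lj_l$. The next lemma moves all these points at once, along curves on which a gradient cancels the rotation exactly. Its proof is in Appendix A.1.

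**Lemma 2 (Twisted transport).** *There is a tame $S_0:\mathbb C\to[\frac12,\frac32]$ with $\nabla S_0(\zeta_j)=-i\zeta_j$ for all $j$ and with the following property. For each $k\le K$ and $e\in\{\pm1,\pm i\}$, there are tame paths $c_j$ in the unit disc and a tame function $S(t,\zeta)\ge0$, all at rest for $t\notin[0,1]$, such that:*

*(i) $c_j(0)=\zeta_j$, $c_j(1)=\zeta_j+s_ke$, and $|c_j(t)-c_{j'}(t)|\ge s_K/2$ for $j\ne j'$;*

*(ii) $\partial_tS=0$ and $\nabla_\zeta S=-i\zeta$ at every point $(t,c_j(t))$;*

*(iii) $S(t,c_j(t))=S_0(c_j(t))$ at $t=0$, and also at $t=1$ when $j_k+e\in\mathcal J$.*

### 3.3 Encoding a Line Instance

We use the grid of dimension $p=K(n-1)$ and read its coordinates as digits. A vertex $\mathbf j=(j_1,\dots,j_K)$, with $j_l\in\{0,\dots,M-1\}^{n-1}$, is placed at the *site*
$$y_{\mathbf j}=3e_a+4e_v+\sum_{l=1}^Ks_lj_l .$$
Distinct sites are at least $s_K$ apart. The next lemma, proved in Appendix A.2, realizes every edge of the grid by a curve of zeros.

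**Lemma 3 (Routing).** *Given $\mathbf j_0$, there are a tame function $H$ on $\mathbb R^n$ and the following tame paths in $\mathbb R^{n-1}$, called strands:*

- *a source strand $c\equiv0$, defined for all $t$;*
- *a resting strand $c\equiv y_{\mathbf j}$ for each vertex;*
- *an edge strand from $y_{\mathbf j}+3\ell e_a$ to $y_{\mathbf j'}+3\ell e_a$ for each directed grid edge $(\mathbf j,\mathbf j')$;*
- *an entry strand from $3\ell e_a$ to $y_{\mathbf j_0}+3\ell e_a$.*

*The last three kinds are defined on $[0,9]$ and are at rest outside $[1,8]$. They satisfy $a\ge3\ell$ and stay in a ball whose radius depends only on $n$ and $K$. Moreover:*

*(i) two strands are at least $3\ell$ apart at each time, unless they have the same initial point or the same final point;*

*(ii) $H=0$ for $a\le1$, $\partial_aH\ge0$ everywhere, and $\nabla H(x)+Jx=0$ at each point $x=(t,c(t))$ of each strand.*

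Let $\pi_0$ vanish on $(-\infty,M]$ and satisfy $\pi_0''(s)=\theta(s-M)$. Define the confining term
$$\Pi(x)=\pi_0(|t|)+\pi_0(|a|)+\pi_0(\|v\|)+\pi_0(|\zeta|).$$
It satisfies
$$0\preceq\nabla^2\Pi\preceq I,\qquad \|\nabla\Pi(x)-x\|\le3M.\tag{4}$$

We now tilt the field of Lemma 3 to remove its zeros, and modify it along the strands that an instance uses. The proof is in Appendix A.3.

**Proposition 4 (Hard fields).** *There is $\Lambda$ with $1\le\Lambda\le M^{O(1)}$ such that the following holds. For each line instance $G$ there are smooth functions $F_G$ and $F_\varnothing$, the second depending only on $\mathbf j_0$, such that:*

*(i) their gradients and Hessians are bounded by $\Lambda$, and $\|\nabla F_G-\nabla F_\varnothing\|\le\Lambda\ell$;*

*(ii) for every $\varsigma\ge0$, the inequality $\|\nabla F_G(x)+\varsigma\nabla\Pi(x)+Jx\|\le\ell/\Lambda$ implies $\|y-y_{\mathbf j_*}\|\le5\ell$;*

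*(iii) the restriction of $F_G$ to any given ball of radius $\ell$ is determined by $\Lambda$ queries to $G$.*

## 4 Oracle Complexity of PnP-iBPDCA

We return to (1)–(3), with $f$ and $\lambda>0$ fixed. Constants may now depend on them.

### 4.1 The Mirror Step

Put $P=h-\lambda f$ and $B=\nabla^2P(0)=I+\lambda\nabla^2f_2\succeq I$. Since $\nabla h(x)=(1+\|x\|^2)x$, we have
$$T=q\,\nabla P,\qquad\text{where } q\in(0,1]\text{ solves } q^3\|\nabla P\|^2+q=1 .$$
Thus $T$ is smooth and $T(0)=0$. It grows at most linearly, because $\|T\|^3\le\|\nabla P\|$. Hence there is $\Lambda_T\ge1$ with
$$\|T(x)-T(x_0)\|\le\Lambda_T\|x-x_0\|\qquad(x\in\mathbb R^n,\ \|x_0\|\le1).\tag{5}$$
The Jacobian of $T$ is symmetric at $x$ exactly when $\omega(x):=\frac12\|\nabla P(x)\wedge\nabla q(x)\|$ vanishes.

**Lemma 5 (Curl of the mirror step).** *If $f$ is not radial, then $\{\omega=0\}$ is the zero set of a nonzero polynomial map.*

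**Proof.** The factor $q$ is a function of $\|\nabla P\|^2$ with negative derivative. So $\omega$ vanishes exactly where the polynomial map $\nabla P\wedge(\nabla^2P\,\nabla P)$ does. Suppose that this map is zero.

Its part of degree two is $Bx\wedge B^2x$. Hence $B=bI$ for some $b\ge1$, and $f_2$ is radial. Write $\nabla P=bx+E(x)$ with $E=\|x\|^2x-\lambda\nabla f_1$. Euler's identity gives $E'(x)x=3E(x)$, so the part of degree four is
$$3b^2\,x\wedge E=-3\lambda b^2\,x\wedge\nabla f_1 .$$
Hence $f_1$ is radial too. ∎

### 4.2 The Exact Exponent

Let $\mathcal C=[-1,1]^n$. For $L<1$, let $\mathfrak D_L$ be the class of denoisers $\mathcal D=I-\nabla g$ with
$$g\in C^\infty,\qquad\|\nabla^2g\|\le L,\qquad\mathcal D(T(\mathcal C))\subseteq\mathcal C .$$
The last condition guarantees that (3) has a solution.

A call at a point returns the values of $g$ and $\mathcal D$ there. All other computation is free. Let $\mathcal N_L(\varepsilon)$ be the least worst-case expected number of calls of a randomized method that, for every $\mathcal D\in\mathfrak D_L$, returns $x\in\mathbb R^n$ with $\|\mathcal D(T(x))-x\|\le\varepsilon$.

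**Theorem 6 (Exact exponent).** *Let $n\ge5$ and $\lambda>0$, and let the loss (1), with $\mathbf d\ge0$, be nonradial. There is $L_0<1$ such that the following hold for every $L\in[L_0,1)$.*

*(i) For each $\alpha<n-1$, we have $\mathcal N_L(\varepsilon)\ge\varepsilon^{-\alpha}$ for all small $\varepsilon$. If $\nabla^2f_2\succ0$, this remains true when $\mathcal D$ is required to be the proximal map of a convex function.*

*(ii) A deterministic method succeeds with $o(\varepsilon^{-(n-1)})$ calls, uniformly over $\mathfrak D_L$.*

**Proof of (i).** Fix $K$, and let $\Lambda$ be as in Proposition 4. Here $o(1)$ refers to $M\to\infty$ and is uniform in $x$ and $G$.

*Step 1: coordinates.* By Lemma 5, $\omega$ is positive near the origin along some ray, and $\omega(0)=0$. For large $M$ we may therefore choose $x_0=o(1)$ with
$$\omega_0:=\omega(x_0)=\frac1{M\Lambda}.$$
Put $\gamma=\|\nabla P(x_0)\|$, which is at least a constant times $\omega_0$. Define
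$$\zeta_1=\frac{P-P(x_0)}\gamma,\qquad \gamma'=\langle\nabla q(x_0),\nabla P(x_0)\rangle,\qquad \zeta_2=\frac{\gamma(q-q(x_0))-\gamma'\zeta_1}{2\omega_0}.$$
The gradients of $\zeta_1$ and $\zeta_2$ are orthonormal at $x_0$. Complete $\zeta=\zeta_1+i\zeta_2$ with affine functions to a map $X=(t,a,v,\zeta)$ such that $X(x_0)=0$ and $X'(x_0)$ is orthogonal. Since $T=(\gamma q(x_0)+\gamma'\zeta_1+2\omega_0\zeta_2)\nabla\zeta_1$, we have the exact identity
$$T=\nabla\Phi-\omega_0X'^{\top}JX,\qquad \Phi=\gamma q(x_0)\zeta_1+\tfrac12\gamma'\zeta_1^2+\omega_0\zeta_1\zeta_2 .\tag{6}$$
In particular, $\nabla\Phi(x_0)=T(x_0)$ and $\nabla^2\Phi(x_0)=B+o(1)$.

On the unit ball about $x_0$, the derivatives of $X$ and $\Phi$ up to order three are bounded by some $Z$ with $1\le Z\le M^{O(1)}$. Put $r=1/(M^3Z)$. Use the cutoff $\theta(2-\|x-x_0\|/(M^2r))$ to join $X$ to its first Taylor polynomial at $x_0$, and $\Phi$ to its second. The resulting maps $\tilde X,\tilde\Phi$ agree with $X,\Phi$ for $\|x-x_0\|\le M^2r$. Everywhere,
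$$\tilde X'=X'(x_0)+o(1),\qquad\nabla^2\tilde\Phi=B+o(1).$$
Also $\|\tilde X''\|=O(Z)$, and $\tilde X''=0$ for $\|x-x_0\|\ge2M^2r$.

*Step 2: the denoiser.* With $\kappa=2\Lambda_T(\sqrt n+1)$, define
$$R_G(x)=\tilde\Phi(x)+r^2\,(\omega_0F_G+\kappa\Pi)\big(\tilde X(x)/r\big).$$
Define $R_\varnothing$ likewise. In the Hessian, the term containing $\nabla^2F_G$ is $O(1/M)$. The term containing $\tilde X''$ is $O(rM^2Z)=O(1/M)$. By (4),
$$B-o(1)\preceq\nabla^2R_G\preceq B+\kappa I+o(1),\tag{7}$$
and the same holds for $R_\varnothing$.

Put $\mathcal D_G=(\nabla R_G)^{-1}=I-\nabla g$, where $g=\frac12\|\cdot\|^2-R_G^*$. With $\kappa'=\|B\|+\kappa+1$, inequality (7) gives $\|\nabla^2g\|\le L_0:=1-1/\kappa'$ for large $M$. If $\nabla^2f_2\succ0$, it also shows that $R_G-\frac12\|\cdot\|^2$ is convex, and $\mathcal D_G$ is the proximal map of this function.

For $\|x-x_0\|\ge M^2r$, (4) gives
$$\nabla R_G(x)=T(x_0)+(B+\kappa I)(x-x_0)+o(1)\|x-x_0\|.\tag{8}$$
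By (5) and (8), $\mathcal D_G(T(\mathcal C))$ lies within $\frac12$ of $x_0$. Thus $\mathcal D_G\in\mathfrak D_{L_0}$.

*Step 3: approximate fixed points.* If $x$ has residual at most $\varepsilon$, then $\|\nabla R_G(x)-T(x)\|\le\kappa'\varepsilon$. For $\|x-x_0\|\ge M^2r$, this norm is at least $M^2r$, by (5) and (8). For the remaining points, (6) gives
$$\nabla R_G-T=r\omega_0\,X'^\top\Big(\nabla F_G(\xi)+\frac\kappa{\omega_0}\nabla\Pi(\xi)+J\xi\Big),\qquad\xi=X/r .$$
Suppose that $\varepsilon\le r\omega_0\ell/(2\kappa'\Lambda)$. Then Proposition 4(ii) shows that $x$ identifies $\mathbf j_*$.

*Step 4: simulating a call.* Proposition 4(i) gives $\|\nabla R_G-\nabla R_\varnothing\|\le2r\ell/M$. By (7), $\mathcal D_G(z)$ lies within $4r\ell/M$ of the known point $\mathcal D_\varnothing(z)$. By Proposition 4(iii), $\Lambda$ queries to $G$ determine $R_G$ on the ball of radius $r\ell/2$ about that point. They therefore determine $\mathcal D_G(z)$. They also determine $g(z)$, since $R_G^*(z)=\langle z,\mathcal D_G(z)\rangle-R_G(\mathcal D_G(z))$.

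Theorem 1 now yields a constant $C$, independent of $K$, such that
$$\mathcal N_L\big(M^{-K-C}\big)\ge M^{K(n-1)-C}\qquad\text{for all large }M.$$
Since $\mathcal N_L$ is monotone,
$$\liminf_{\varepsilon\to0}\frac{\log\mathcal N_L(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{K(n-1)-C}{K+C}.$$
The constant $L_0$ does not depend on $K$, so we may let $K\to\infty$. ∎

**Proof of (ii).** We refine the usual divide-and-conquer method by skipping regions where the residual is large. Let $\bar x$ be the projection of $x$ onto $\mathcal C$. On $2\mathcal C$, put
$$\Gamma(x)=\mathcal D(T(\bar x)),\qquad W(x)=x-\Gamma(x).$$
These maps are Lipschitz, uniformly over $\mathfrak D_L$. If $\|W(x)\|\le\varepsilon$, then $\bar x$ is a valid output.

We first claim that
$$\upsilon(\delta):=\sup_{\mathcal D\in\mathfrak D_L}\operatorname{vol}\{\|W\|\le\delta\}\to0\qquad(\delta\to0).$$
The gradient maps $\mathcal D^{-1}$ are $(1-L)^{-1}$-Lipschitz and vanish at $\mathcal D(0)\in\mathcal C$. If the claim failed, the Arzelà–Ascoli theorem would give a Lipschitz gradient map that equals $T$ on a set of positive measure. Their Jacobians would agree almost everywhere on that set. Then $\omega$ would vanish on a set of positive measure, contrary to Lemma 5.

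Fix small $\delta,\rho>0$. With a number of calls independent of $\varepsilon$, sample $\Gamma$ on a net to obtain $\Gamma_\delta:2\mathcal C\to\mathcal C$ with $\|\Gamma_\delta-\Gamma\|\le\delta$. For $\varepsilon\le\delta$, take a triangulated cubical grid of mesh $\Theta(\varepsilon)$, on each cube of which $W$ varies by at most $\varepsilon$.

Call a vertex *free* if $\|x-\Gamma_\delta(x)\|\ge4\delta$, and label it $x-\Gamma_\delta(x)$. Label every other vertex $W(x)$, which costs one call when needed. There are $O(\upsilon(6\delta)\varepsilon^{-n})$ costly vertices, and none lies on the boundary of $2\mathcal C$.

Let $\tilde W$ interpolate the labels linearly. Since $x-\tilde W(x)\in\mathcal C$, its degree on $2\mathcal C$ is one. A simplex with a free vertex $x$ contains no zero of $\tilde W$, because $\|W(x)\|\ge3\delta$ and all its labels are within $2\delta$ of $W(x)$. Hence every vertex of a simplex containing a zero satisfies $\|W\|\le\varepsilon$.

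Cut $2\mathcal C$ by grid hyperplanes spaced about $\rho$ apart in each direction. For the best offsets, the cuts contain $O(\upsilon(6\delta)\rho^{-1}\varepsilon^{1-n})$ costly vertices. Evaluating them reveals either a zero of $\tilde W$ on a cut or a box of nonzero degree. In the second case, repeatedly bisect the longest side and keep a half of nonzero degree. The costs form a geometric series, so a zero is found with $O((\rho/\varepsilon)^{n-1})$ further calls.

The upper limit of $\varepsilon^{n-1}$ times the total cost is therefore $O(\upsilon(6\delta)/\rho+\rho^{n-1})$. This is arbitrarily small if we choose first $\rho$ and then $\delta$. Letting both tend to zero slowly with $\varepsilon$ proves (ii). ∎

**Remark 7.** Radial losses must be excluded. Suppose that $T=\nabla\Phi$ on $\mathcal C$ with $\Phi$ convex, as happens when $f$ is radial and $h-\lambda f$ is convex. Write $\mathcal D^{-1}=\nabla R$, where $R$ is $\frac12$-strongly convex. Each step of $x^{k+1}=\mathcal D(T(x^k))$ then decreases $R-\Phi$ by at least $\frac14\|x^{k+1}-x^k\|^2$. The oscillation of $R-\Phi$ on $\mathcal C$ is uniformly bounded, so $O(\varepsilon^{-2})$ calls suffice.

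### 4.3 Application to the Inertial Scheme

**Corollary 8 (No uniform descent rate).** *Under the assumptions of Theorem 6, let $L\in[L_0,1)$. Fix $x^0=x^{-1}$ and any rule that selects $\beta_k\in[0,1)$ from the history of the run. For every $0<\alpha<n-1$ and all large $N$, there is $\mathcal D\in\mathfrak D_L$ for which (2) satisfies*
$$\|x^{k+1}-x^k\|+\|x^k-x^{k-1}\|\ge N^{-1/\alpha}\qquad\text{for all }0\le k\le N.$$

**Proof.** Suppose that the left side equals $\varepsilon\le1$ for some $k$. Write $x^{k+1}=\mathcal D(z)$ as in (2). Then $\|x^k\|\le1+\sqrt n+2\|z\|$. The quartic kernel satisfies
$$\|\nabla h(z)-\nabla h(z')\|\ge\big(1+\tfrac12\|z\|^2\big)\|z-z'\|.$$
By (2), we also have $\|\nabla h(z)-\nabla h(T(x^k))\|\le C(1+\|x^k\|^2)\varepsilon$. Hence $\|z-T(x^k)\|=O(\varepsilon)$, and $x^k$ has residual at most $C'\varepsilon$, uniformly over $\mathfrak D_L$.

If the assertion failed for arbitrarily large $N$, we would get $\mathcal N_L(C'N^{-1/\alpha})\le N+1$ for these $N$. This contradicts Theorem 6(i), applied with an exponent between $\alpha$ and $n-1$. ∎

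Since $n-1>2$, the descent rate of Chow et al. (2024, Proposition 9) cannot hold for (2) with a constant that is uniform over $\mathfrak D_L$.

**Remark 9 (Coded diffraction).** Let $\mathcal K$ consist of $m$ unimodular masks followed by the unitary Fourier transform. At a coordinate vector, $\||\mathcal Kx|^2\|^2=m/n$. At the larger of the real and imaginary parts of a row of $\mathcal K$, normalized to unit length, it is at least $\frac14$. Thus $f$ is nonradial whenever $n>4m$, whatever the masks and the data.

## 5 Conclusions

For nonradial phase retrieval with $n\ge5$ and $L$ close to one, pairing the quartic kernel with a Gaussian gradient step denoiser gives a fixed point problem of oracle exponent exactly $n-1$. The obstruction lies in equation (3), so it applies to every acceleration and line search that targets this equation. A faster guarantee needs a different equation or a smaller class of denoisers.

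The result is a worst-case statement in fixed dimension. The hard denoisers are smooth constructed maps with fixed points near the origin, and we make no claim about trained networks or image quality. The exponent for $n\le4$ and the size of the subpolynomial saving remain open.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 2

We define a path $c_w$ for each word $w$ over $\mathcal J$ of length $l\le K$, starting from $c_\varnothing=0$. If $w$ is obtained from its parent $w^-$ by appending a digit $j$, put
$$\delta_w=c_w-c_{w^-},\qquad m_w(t)=-\int_0^t\langle i\delta_w,\,2\dot c_{w^-}+\dot\delta_w\rangle .$$
We arrange that $m_w$ stays small and that $m_w(1)=0$.

*Levels $l<k$.* Take $\delta_w=s_lj$. Nothing moves, and $m_w=0$.

*Level $k$.* With $\phi=2\pi10^4M\,\theta(2t-1)$, take
$$\delta_w=s_k\Big[j+\theta(2t)e+\tfrac1{100}\big(\cos\phi-1+i\gamma_j\sin\phi\big)\Big],\qquad\gamma_j=-\frac{\langle ij,e\rangle}{2\pi M}.$$
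The translation contributes $s_k^2\langle ij,e\rangle$ to $\int\langle i\delta_w,\dot\delta_w\rangle$. The ellipses contribute $2\pi M\gamma_js_k^2$. Thus $m_w(1)=0$, and $|m_w|=O(Ms_k^2)$ throughout.

*Levels $l>k$.* On $[0,1]$, let $(\tau,\vartheta)$ run smoothly through the polygon
$$(0,0)\to(1,0)\to(1,\tfrac\pi3)\to(0,\tfrac\pi3)\to(0,\tfrac{2\pi}3)\to(1,\tfrac{2\pi}3)\to(1,0),$$
pausing at each listed point. Extend it by $\tau(s+1)=\tau(s)+1$ and $\vartheta(s+1)=\vartheta(s)$. For $t\in[0,1]$, set
$$c_w(t)=c_{w^-}\big(s_l\,\tau(t/s_l)\big)+s_l\,e^{i\vartheta(t/s_l)}j .$$
In each period of length $s_l$, the child follows its parent's arc forward, backward and forward again, with three different offsets.

For any paths $c$ and $\delta$,
$$\langle i\delta,2\dot c+\dot\delta\rangle=\langle i(c+\delta),\dot c+\dot\delta\rangle-\langle ic,\dot c\rangle-\tfrac{d}{dt}\langle ic,\delta\rangle .$$
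So, for a given child path, the increment of $m_w$ over a period depends on the parent only through its endpoints and $\int\langle ic,\dot c\rangle$. Both are unchanged by the reparametrization $\tau$. We may therefore compute with the reparametrized parent and the offset $s_le^{i\vartheta}j$. If $\Delta$ is the parent's displacement over the period, the increment is
$$-2\big\langle i s_lj\,(1-e^{i\pi/3}+e^{2i\pi/3}),\Delta\big\rangle-s_l^2|j|^2\oint d\vartheta=0 .$$
Hence $m_w$ vanishes at all multiples of $s_l$, including $t=1$.

*Bounds.* At level $k$, we have $|c_w^{(p)}|\le CMs_k^{1-p}$ for $p=1,2,3$. By the chain rule, a bound $Ys_{l-1}^{1-p}$ for the parent gives the bound $C(Y+M)s_l^{1-p}$ for the child. Therefore
$$|c_w^{(p)}|\le C_KMs_l^{1-p},\qquad|\delta_w|\le(C_K+3)Ms_l,$$
with $C_K$ independent of $N_K$. Choose an integer $N_K\ge20(C_K+3)$, so that $|\delta_w|\le s_{l-1}/20$. For $l>k$, integration over one period gives $|m_w|=O_K(M^2s_l^2)$.

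Siblings at level $l$ are at least $0.9s_l$ apart. All descendants of a word of length $l$ stay within $s_l/10$ of its path. So two words that first differ at level $l$ have paths at least $0.7s_l$ apart. This proves (i).

*The potential.* Define
$$S(t,\zeta)=1+\sum_{w\ne\varnothing}\theta\Big(2-\frac{5|\zeta-c_w|}{s_{|w|}}\Big)\Big(m_w-\langle i\delta_w,\zeta-c_w\rangle\Big).$$
The terms of one level have disjoint supports. Each is $O_K(1/M)$, and its $p$th derivatives are at most $M^{O(1)}s_l^{2-p}$ for $p\le3$. So $S$ is tame and takes values in $[\frac12,\frac32]$.

Near $(t,c_j(t))$, the cutoff is one for the prefixes of $j$ and zero for all other words. There $\nabla_\zeta S=-i\sum\delta_w=-ic_j$. Differentiation also gives
$$\partial_t\big(m_w-\langle i\delta_w,\zeta-c_w\rangle\big)=\langle i\dot c_{w^-},\zeta-c_{w^-}\rangle-\langle i\dot c_w,\zeta-c_w\rangle .$$
The sum over prefixes telescopes to $-\langle i\dot c_j,\zeta-c_j\rangle$, which vanishes at $\zeta=c_j$. This proves (ii).

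Put $S_0=S(0,\cdot)$, which does not depend on $k$ or $e$. At $t=0$ and $t=1$, every $m_w$ is zero and every $\delta_w$ is $s_l$ times the current digit. The value of $S$ at $c_j$ is therefore the same function of the current digits at both times. This proves (iii). ∎

### A.2 Proof of Lemma 3

*The entry path.* Let $\zeta_0$ be the $\zeta$-coordinate of $y_{\mathbf j_0}$, and put $\rho_0=\sqrt{2S_0(\zeta_0)}\in[1,\sqrt3]$. Let $c:[0,1]\to\mathbb C$ first follow the spiral $\rho e^{-i\log\rho}$ with $\rho=\rho_0\theta(3t)$. This is smooth at $t=0$ by our choice of $\theta$. The path then returns radially to $0$ and goes radially to $\zeta_0$.

The function $\Upsilon(t)=-\int_0^t\langle ic,\dot c\rangle$ equals $\rho^2/2$ on the spiral and $S_0(\zeta_0)$ afterwards. Thus $\Upsilon\ge|c|^2/2$, and
$$S^{(0)}(t,\zeta)=\theta(4-|\zeta|)\big(\Upsilon-\langle ic,\zeta-c\rangle+|\zeta-c|^2\big)\ge0 .$$
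Along $c$, this function satisfies the two identities of Lemma 2(ii). For $t\le0$ it equals $|\zeta|^2$ near the origin. For $t\ge1$ its value at $\zeta_0$ is $S_0(\zeta_0)$.

*The strands.* A grid edge displaces a site by $\pm s_k$ along one coordinate axis. Number these displacements as *types* $\sigma=2,\dots,2K(n-1)+1$. Give the entry strand type $0$ and the resting strands type $1$. An edge strand of type $\sigma$ moves as follows, with straight motions timed by $\theta$.

| Time | Motion |
|---|---|
| $[1,2]$ | shift by $3(\sigma+1)\ell e_a$ |
| $[2,3]$ | shift by $4(\sigma-1)e_v$ |
| $[4,5]$ | perform the displacement of its type |
| $[6,7]$ | shift by $-4(\sigma-1)e_v$ |
| $[7,8]$ | shift by $-3(\sigma+1)\ell e_a$ |

A displacement in $\zeta$ follows the paths of Lemma 2, and $S^{(\sigma)}$ denotes the corresponding potential. A displacement in $a$ or $v$ is straight, and then $S^{(\sigma)}=S_0$.

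During $[1,2]$, the entry strand moves straight, with $\zeta=0$, to the $(a,v)$-coordinates of $y_{\mathbf j_0}+6\ell e_a-4e_v$. During $[4,5]$ its $\zeta$-coordinate follows the entry path. It then follows the last two rows of the table with $\sigma=0$.

*Separation.* Strands of the same type move rigidly together or are separated by Lemma 2(i). For different types there are three cases.

- On $[3,6]$, type $\sigma$ has $v_1\in[4\sigma,4\sigma+0.1]$.
- On $[2,3]$ and $[6,7]$, their $a$-coordinates differ by at least $3\ell$ modulo $s_K$.
- On $[0,2]$ and $[7,9]$, a moving strand is between $3\ell$ and $s_K/10$ above its initial or final site, respectively. The exception is the entry strand on $[0,2]$, which has $v_1\le0.1$.

The source is separated from all other strands because they have $a\ge3\ell$. This proves (i).

*The function $H$.* For $\sigma\ge2$, put $\chi_\sigma=\theta(2-|v_1-4\sigma|)\,\theta(t-3)\,\theta(6-t)$. Define $\chi_0$ in the same way without the factor $\theta(t-3)$. Set
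$$H=\theta(a-1)\Big[S_0(\zeta)+\sum_{\sigma\ne1}\chi_\sigma\big(S^{(\sigma)}(t-4,\zeta)-S_0(\zeta)\big)\Big].$$
This function is tame. At most one $\chi_\sigma$ is nonzero at any point, so the bracket is nonnegative and $\partial_aH\ge0$.

Near the source strand, $H=0$. Near the entry strand for $t<4$, we have $H=\theta(a-1)|\zeta|^2$. Both have $\zeta=0$, so $\nabla H+Jx=0$ on them.

All other strand points have $a\ge3$. On the strands where the bracket locally equals $S_0$ or the strand's own $S^{(\sigma)}$, the identity $\nabla H+Jx=0$ has been shown. Mixtures of the two occur only for $t\in[3,4]\cup[5,6]$. At those times the strand is at rest, and $S^{(\sigma)}-S_0$ vanishes on it together with its gradient. This proves (ii). ∎

### A.3 Proof of Proposition 4

Along each used strand we dig a well in a steep slope. The well creates two zeros of the $y$-components of the field. A rotating term then gives the $t$-component a prescribed sign at each of them.

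*Step 1: profiles.* Fix a smooth $U$ such that $U'(s)$ has the sign of $s$, $|U'|\le1$, and $|U'(s)|=1$ for $|s|\ge1$. Fix smooth functions $b_0,b_1,b_*\le0$ as follows.

- $b_0$ is supported in $[-1,1]$. The function $1+b_0'$ is negative on $(-\frac12,0)$ and positive outside $[-\frac12,0]$.
- $b_1$ is supported in $[-1,10]$ and is nonincreasing on $(-\infty,3]$. The function $1+b_1'$ is negative on $(-\frac12,3)$ and positive outside $[-\frac12,3]$.
- $b_*$ is even, supported in $[-1,1]$, nondecreasing on $[0,\infty)$, and negative at $0$.

Fix smooth $\chi^0,\psi^0$ supported in $[-1,1]$, with $\chi^0=1$ on $[-\frac34,\frac34]$, $\psi^0=1$ near $-\frac12$, and $\psi^0=-1$ near $0$.

A *profile* is a triple $(b,\chi,\psi)$ of functions of a variable $\hat a$, possibly depending also on a parameter $\hat t\in[0,1]$. It is *good for a slope $u$* if, near every zero of $u+\partial_{\hat a}b$, we have $b<0$, $\chi=1$ and $|\psi|=1$. The profiles
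$$\mathsf W^\pm=(b_0,\chi^0,\pm\psi^0),\qquad\mathsf W_*^\pm=(b_*,\chi^0,\pm\chi^0)$$
are good for $u=1$ and $u=U'$, respectively. We claim that there are good transitions, supported in $|\hat a|\le10$,
$$0\ \rightsquigarrow\ \mathsf W^-+\mathsf W^+(\cdot-3)\quad(u=1),\qquad\quad\mathsf W_*^-\ \rightsquigarrow\ \mathsf W_*^++\mathsf W^+(\cdot-3)\quad(u=U').\tag{9}$$

Take $\chi^1,\psi^1$ supported in $[-10,10]$, with $\chi^1=1$ on $[-2,5]$, $\psi^1=1$ near $[0,\frac52]$, and $\psi^1=-1$ near $-\frac12$ and $3$. Let $b_{\rm in}$ and $b_{\rm fin}$ be the first entries of the initial and final profiles. Interpolate by convex combinations, smoothly and with pauses, through
$$\text{initial}\to(b_{\rm in},\chi^1,-\chi^1)\to(b_1,\chi^1,-\chi^1)\to(b_1,\chi^1,\psi^1)\to(b_{\rm fin},\chi^1,\psi^1)\to\text{final}.$$
The sign conditions above locate the zeros of $u+\partial_{\hat a}b$ on each leg.

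| Leg | Possible zeros | Value of $\psi$ near them |
|---|---|---|
| 1 | $0$, only when $u=U'$ | $-1$ |
| 2 | $[-\frac12,3]$ | $-1$ |
| 3 | $-\frac12,\ 3$ | $-1,\ -1$ |
| 4 | $-\frac12,\ [0,\frac52],\ 3$ | $-1,\ +1,\ -1$ |
| 5 | $-\frac12$ (only when $u=1$), $0,\ \frac52,\ 3$ | $-1,\ +1,\ +1,\ -1$ |

In each case $\chi=1$ near the zeros. Since $b\le0$, the equality $b=0$ forces $\partial_{\hat a}b=0$. At a zero, this would require $u=U'$ and $\hat a=0$, where $b<0$ throughout. The claim follows.

*Step 2: the function.* For a strand $c=(c_a,c_v,c_\zeta)$, put $(\hat a,\hat v,\hat\zeta)=(y-c(t))/\ell$ and $\hat z=(\hat v,\hat\zeta)$. Let
$$\varphi=(1-\|\hat z\|^2)\,\theta(2-2\|\hat z\|),\qquad\varphi_1=\theta(2-4\|\hat z\|).$$
With $A=\nabla H+Jx$, define
$$N_c=H(t,a,v,\zeta)-H(t,a,v,c_\zeta)+\langle ic_\zeta,\zeta\rangle=\int_0^1\big\langle A_\zeta\big(t,a,v,c_\zeta+s(\zeta-c_\zeta)\big),\,\zeta-c_\zeta\big\rangle\,ds .$$
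For a parameter $\mu\ge1$ chosen below, a profile placed on $c$ contributes
$$\mu\ell^2\,b\,\varphi+\varphi_1\Big[\ell^2\Big\langle\chi\cos\frac{\mu^4t}\ell+i\psi\sin\frac{\mu^4t}\ell,\ \hat\zeta\Big\rangle-\chi N_c\Big].\tag{10}$$
Let
$$F_\varnothing=\mu\ell^2U(a/\ell)+\ell\sqrt{\ell^2+\|v\|^2}+H .$$
We obtain $F_G$ by adding the following contributions. Call a vertex *active* if it has a successor in $G$.

- For $t\in[\ell,9-\ell]$, put $\mathsf W^-$ on the resting strands of the active vertices. Put $\mathsf W^+$ on the entry strand and on the strands of the edges of $G$.
- At each active site, run the first transition in (9) during $[0,\ell]$, and run it backward during $[9-\ell,9]$.
- On the source, use $\mathsf W_*^-$ for $t\le0$, the second transition during $[0,\ell]$, and $\mathsf W_*^+$ for $t\ge\ell$.
- On the strand that arrives at $\mathbf j_*$, use $\theta((9-t)/\ell)\,\mathsf W^+$ during $[9-\ell,9]$. We call this the *terminal piece*.

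Formula (10) is linear in the profile, and $\hat z$ and $N_c$ do not depend on $c_a$. Each active site has exactly one departing and one arriving strand in use. So the pieces join smoothly.

Each contribution is supported in its *cell*, given by $\|\hat z\|\le1$ and $|\hat a|\le1$. During a transition the second bound is $10$. By Lemma 3(i) and the spacing of the sites, the cells are disjoint at each time, apart from the joins.

*Step 3: size and locality.* The field $A$ vanishes on the strands. In a cell we therefore have $\|\nabla^pA\|\le M^{O(1)}\ell^{1-p}$ and $\|\nabla^pN_c\|\le M^{O(1)}\ell^{2-p}$ for $p=0,1,2$.

Put $V=\nabla F_G+\varsigma\nabla\Pi+Jx$. There is $Q$ with $1\le Q\le M^{O(1)}$, independent of $\mu$, such that in every cell
$$\big\|V_y-\mu\ell\,\big(u+\varphi\,\partial_{\hat a}b,\ b\,\nabla\varphi\big)\big\|\le Q\ell .\tag{11}$$
Here $u=U'$ for the source and $u=1$ otherwise. We may also take $Q$ so that the terms of $V_t$ total at most $\mu Q\ell$, apart from $\varsigma\partial_t\Pi$ and the term that differentiates the phase $\mu^4t/\ell$. Choose $\mu=MQ$. Then (10) gives (i).

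Suppose that a ball of radius $\ell$ meets the possible cell of a strand. At the time in the strand's domain nearest to that of the ball's center, the strand is within $M^{O(1)}\ell$ of the center's $y$-coordinate. Strands of one type are $3\ell$-separated, so there are at most $M^{O(1)}$ such strands. Querying their end vertices determines $F_G$ on the ball. This gives (iii).

*Step 4: there are no other small values.* Suppose that $\|V(x)\|\le\ell\mu^{-3}$ and that $x$ is not in the cell of the terminal piece.

If $x$ lies in no cell, then no term of $V_a$ has sign opposite to $a$. Hence $|a|<\ell$. Since $x$ is outside the source cell, $\|(v,\zeta)\|>\ell$.

Consider this case together with the case where $x$ lies in the source cell and $\|\hat z\|\ge\frac12$. In both,
$$V_v=\Big(\frac{\ell}{\sqrt{\ell^2+\|v\|^2}}+p_1\Big)v,\qquad V_\zeta=(p_2+i)\zeta$$
for some $p_1,p_2\ge0$. One of $\|v\|$ and $|\zeta|$ is at least $\ell/3$. Hence $\|V\|\ge\ell/4$, a contradiction.

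In the remaining cases, (11) shows that the vector $(u+\varphi\,\partial_{\hat a}b,\ b\nabla\varphi)$ is $O(1/M)$. This vector is one of finitely many fixed continuous maps on compact sets.

At an exact zero of it, we have $\varphi>0$ and $b<0$. For $u=1$ this follows from $\varphi\,\partial_{\hat a}b=-1$. For the source, $\varphi>0$ because $\|\hat z\|\le\frac12$, and $b<0$ as at the end of Step 1. Thus $\nabla\varphi=0$, which forces $\hat z=0$ and $u+\partial_{\hat a}b=0$.

By compactness and goodness, for large $M$ the following hold near $x$:
$$\chi=\varphi_1=1,\qquad\psi\equiv1\ \text{ or }\ \psi\equiv-1,\qquad\varphi=1-\|\hat z\|^2 .$$
Put $\eta=\exp(i\psi\mu^4t/\ell)$ and $\varrho=-2\mu b=O(\mu)$. Since $A_\zeta-\nabla_\zeta N_c=i\ell\hat\zeta$, we have exactly
$$V_\zeta=\ell\big[(\varrho+i)\hat\zeta+\eta\big].$$
So $\hat\zeta$ is within $\mu^{-3}$ of $-\eta/(\varrho+i)$. For an absolute constant $c_0>0$, this gives
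$$\langle i\eta,\hat\zeta\rangle\ge\frac1{1+\varrho^2}-\mu^{-3}\ge c_0\mu^{-2}.$$

The phase contributes $\psi\mu^4\ell\langle i\eta,\hat\zeta\rangle$ to $V_t$. The term $\varsigma\partial_t\Pi$ is nonzero only in the source cell for $|t|>M$, where $\psi=\operatorname{sign}t$. Therefore
$$\psi V_t\ge c_0\mu^2\ell-\mu Q\ell\ge\ell$$
for large $M$, which is again a contradiction.

Hence $\|V(x)\|\le\ell\mu^{-3}$ only in the cell of the terminal piece, where $\|y-y_{\mathbf j_*}\|\le5\ell$. Taking $\Lambda\ge\mu^3$ proves (ii). ∎
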